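# Koopman Operator in Function Spaces of Weighted Smoothness and its Learning in the Trace Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel methods search for the Koopman operator among Hilbert–Schmidt operators, although for deterministic dynamics it is typically not even compact. This work asks whether a weighting function, known in advance to decay along the dynamics, can specify one kernel on which *all* compatible systems have Hilbert–Schmidt Koopman operators. Weighting the amplitude of a stationary kernel cannot achieve this, but weighting its *order of smoothness* can. For weights comparable to the distance to the equilibrium, we give an explicit universal kernel on which every compatible $\sigma$-Gevrey system in dimension $n$ has Koopman singular values $O(\exp(-l^{\tau/n}))$, for any prescribed $\tau<1/\sigma$. No kernel allows $\tau>1/\sigma$, and no kernel makes the operators of all compatible $C^\infty$ systems Hilbert–Schmidt. With the proposed kernel, reduced rank regression converges in the trace norm. The learned operator is eventually stable, recovers every Koopman eigenvalue without spurious limits, and yields a Lyapunov function of the true system.

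## I. Introduction

The Koopman operator $A:g\mapsto g\circ f$ of a nonlinear map $f$ is commonly learned by regression over the Hilbert–Schmidt operators on a reproducing kernel Hilbert space (RKHS) [1], [2]. The estimates have finite rank, so they can converge in norm only if $A$ is compact. Norm convergence matters because it passes the stability and the spectrum of $A$ to the learned model.

The usual kernels do not provide it. The Gaussian RKHS is invariant only under affine maps [3]. Sobolev spaces give pointwise error bounds [4], [5], and their variants that vanish at an equilibrium relate the spectrum to stability [6], but they carry essential spectrum [7]. Accordingly, the Lyapunov function estimate in [8] assumes that the learned operator is stable, and the smoothed estimator in [7] recovers eigenvalues only outside a disk. Colbrook et al. [9] likewise find compactness to be restrictive for deterministic dynamics.

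Tang [1] proposed to exploit a known function $w$ with $w\circ f\le\alpha w$ and $\alpha<1$. This makes $A$ contract a weighted supremum norm. Learning takes place with the kernel $w(x)w(y)k(x,y)$, and the contractivity of the estimate is an assumption. Here we ask: *can $w$ specify a single kernel on which the Koopman operator of every system obeying this inequality is Hilbert–Schmidt?*

The idea is to require more smoothness where $w$ is smaller, so that composition with $f$ gains regularity. The answer depends on the class of systems. Among the following results, the last two concern weights comparable to $|x|$.

- For $C^s$ maps with nonsingular Jacobians and $s>n/2$, one kernel makes all the operators compact (Theorem 1).
- For $C^\infty$ maps with prescribed derivative bounds, one kernel makes all the trace norms at most $\alpha$. Every learned operator is then contractive (Theorem 1).
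- For $C^\infty$ maps without such bounds, no kernel makes the operators Hilbert–Schmidt (Theorem 3).
- For a whole Gevrey class, without bounds, one kernel gives trace-class operators and keeps the state coordinates as observables (Theorem 2). Its singular value exponent is arbitrarily close to the best possible (Theorem 3).

Compact composition operators are classical for holomorphic contractions [10], and also occur on algebras of infinitely differentiable functions [11]. The closest work is that of Jézéquel [12], [13], who made the transfer operators of hyperbolic and expanding Gevrey maps trace class. We borrow his use of frequency decompositions with super-polynomial weights. Orders of regularity that are monotone along the dynamics come from the escape function method [14], [15]. Those spaces are adapted to the hyperbolic structure of a given map. The kernel here is fixed before the map is known, and in Theorem 2 the map may fold or expand arbitrarily away from the equilibrium.

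*Notations:* The constants $C,c>0$ may change from line to line and may depend on the system and the kernel. The singular value $\mathrm{sv}_l(G)$ is the distance from $G$ to the operators of rank less than $l$, and $\|G\|_{\rm tr}=\sum_{l\ge1}\mathrm{sv}_l(G)$. We write $\kappa_x=\kappa(x,\cdot)$ and $(g_1\otimes g_2)h=\langle g_2,h\rangle g_1$. The Fourier coefficients of $u$ on $\mathbb T^n=(\mathbb R/2\pi\mathbb Z)^n$ are $\mathcal Fu(\nu)$. Function spaces are real, and are complexified when spectra are discussed.

## II. Preliminaries

Consider the system $x[t+1]=f(x[t])$, where $f:\Omega\to\Omega$ is continuous and unknown.

**Assumption 1.** $\Omega\subset\mathbb R^n$ is compact and convex, with the origin in its interior. A constant $\alpha\in(0,1)$ and a continuous $w:\Omega\to[0,1]$, vanishing exactly at the origin, are given.

This assumption holds throughout. After rescaling, $\Omega\subset(-\pi,\pi)^n$, so that $\Omega$ is also a subset of $\mathbb T^n$.

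**Definition 1.** The map $f$ is *certified* if $w\circ f\le\alpha w$ on $\Omega$.

The next assumption is used only where stated. A weight comparable to a positive power of $|x|$ is reduced to it by taking a root.

**Assumption 2.** $c|x|\le w(x)\le C|x|$ on $\Omega$.

### A. Gevrey Classes and Kernels

Smoothness of $f$ refers to an extension to a neighborhood of $\Omega$. An *embedding* is an injective map with nowhere singular Jacobian $\mathrm Df$.

**Definition 2.** For $\sigma\ge1$, a function $F$ is in the Gevrey class $\mathcal G^\sigma$ if on each compact set there is $B$ such that $|\partial_{\mathbf e}^lF|\le B^{l+1}l!^\sigma$ for all $l\ge0$ and all unit vectors $\mathbf e$.

**Fact 1** [16]**.** $\mathcal G^\sigma$ is closed under products and composition, and $\mathcal G^1$ is the real analytic class. For $\sigma>1$, disjoint compact sets are separated by $\mathcal G^\sigma$ cutoffs with values in $[0,1]$. A periodic $u\in\mathcal G^\sigma$ satisfies $|\mathcal Fu(\nu)|\le C\exp(-c|\nu|^{1/\sigma})$.

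**Definition 3.** A continuous kernel $\kappa$ on $\Omega$, with RKHS $\mathcal H$, is *nondegenerate* if the $\kappa_x$ with $x\neq0$ are linearly independent. It is *universal* if $\mathcal H$ is a dense subspace of $\{g\in\mathcal C(\Omega):g(0)=0\}$.

Universal kernels are nondegenerate. All impossibility statements in this paper refer to nondegenerate kernels.

**Fact 2** [17]**.** Let $k_j$ be kernels with RKHSs $\mathcal S_j$, and let $\sum_ja_j(x)^2k_j(x,x)<\infty$. The RKHS of $\sum_ja_j(x)a_j(y)k_j(x,y)$ on $\Omega$ is the range of the map $\Sigma:(u_j)\mapsto\sum_ja_ju_j|_\Omega$ on $\bigoplus_j\mathcal S_j$, and $\Sigma\Sigma^*=I$.

If $\mathcal H$ is invariant under $A=A_f$, then $A$ is bounded by the closed graph theorem, and $A^*\kappa_x=\kappa_{f(x)}$.

### B. Learning by Reduced Rank Regression

Given snapshots $(x_i,y_i=f(x_i))$, $i\le m$, and $\beta>0$, the estimator of [1], [2] is

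$$\hat A\in\underset{\operatorname{rank}G\le r}{\arg\min}\ \frac1m\sum_{i=1}^m\|G^*\kappa_{x_i}-\kappa_{y_i}\|^2+\beta\|G\|_{\rm HS}^2 .$$

Write $\hat X=\frac1m\sum_i\kappa_{x_i}\otimes\kappa_{x_i}$ and $E=A-\hat A$. The next proposition rests on the solution formula of [2]. The resulting factorization is used, without the rank constraint, in [18].

**Proposition 1.** Suppose that $\kappa$ is continuous and $\mathcal H$ is invariant. For every dataset,

$$\mathrm{sv}_l(\hat A)\le\mathrm{sv}_l(A),\qquad\|\hat X^{1/2}E\|\le C\big(\sqrt\beta+\mathrm{sv}_{r+1}(A)\big).\tag{1}$$

Let the $x_i$ be independent with a common law $\mathcal P$ of full support, and let $\beta\to0$ and $r\to\infty$ as $m\to\infty$. Almost surely, $\|E\|\to0$ if $A$ is compact, and $\|E\|_{\rm tr}\to0$ if $A$ is trace class.

*Proof.* Up to a constant, the objective is $\|(\hat X+\beta)^{1/2}G-Y\|_{\rm HS}^2$ with $Y=(\hat X+\beta)^{-1/2}\hat XA$. Hence $\hat A=TA\Pi$, where $T=\hat X(\hat X+\beta)^{-1}$ and $\Pi$ projects onto $r$ leading right singular vectors of $Y$. This gives the first inequality. The second follows from $E=(I-T)A+TA(I-\Pi)$ and

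$$\|\hat X^{1/2}(I-T)\|\le\sqrt\beta,\qquad\|\hat X^{1/2}TA(I-\Pi)\|\le\mathrm{sv}_{r+1}(Y)\le C\,\mathrm{sv}_{r+1}(A).$$

Let $A$ be compact. Almost surely, $\hat X$ converges in norm to $X=\mathbb E[\kappa_x\otimes\kappa_x]$, which is injective. Thus $\|X^{1/2}E\|\to0$. Since $E$ is bounded and $X^{1/2}$ has dense range, $\hat A\to A$ weakly.

Let $h_1,\dots,h_N$ be leading right singular vectors of $A$. By (1) and Ky Fan's inequality, $\sum_{l\le N}\|\hat Ah_l\|^2\le\sum_{l\le N}\|Ah_l\|^2$, so $\hat Ah_l\to Ah_l$ in norm. For a unit vector $h$ orthogonal to all $h_l$, the same inequality gives

$$\|\hat Ah\|^2\le\sum_{l\le N+1}\mathrm{sv}_l(A)^2-\sum_{l\le N}\|\hat Ah_l\|^2\longrightarrow\mathrm{sv}_{N+1}(A)^2 .$$

Therefore $\limsup\|E\|\le2\,\mathrm{sv}_{N+1}(A)$ for every $N$. The last claim follows by dominated convergence, because $\mathrm{sv}_{2l-1}(E)\le2\,\mathrm{sv}_l(A)$. ∎

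## III. Koopman Operators in Spaces of Weighted Smoothness

We first show that an amplitude weight is not sufficient.

**Proposition 2.** Let $\kappa(x,y)=\omega(x)\omega(y)k(x-y)$ be nondegenerate, with $\omega$ continuous. If $f(x)=x-b$ on some ball, then $A$ is not a compact operator on $\mathcal H$.

*Proof.* Take a closed ball $U$ on which $f(x)=x-b$, such that $U$ and $f(U)$ avoid the origin. The assignment $\kappa_{x-b}/\omega(x-b)\mapsto\kappa_x/\omega(x)$, $x\in U$, preserves inner products and extends to a partial isometry $S$. If $A$ is bounded, then $SA^*\kappa_x=[\omega(x-b)/\omega(x)]\kappa_x$ on $U$. These are infinitely many independent eigenvectors with eigenvalues bounded away from zero, so $SA^*$ is not compact. ∎

Under Assumption 2, such maps exist among the certified $\mathcal G^\sigma$ embeddings for every $\sigma>1$. Take a diffeomorphism that is supported in a small ball away from the origin and dilates by $1/\epsilon$ near its center, and follow it by $x\mapsto\epsilon x$.

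### A. Sums of Weighted Sobolev Kernels

For $i\ge0$, choose a smooth $\chi_i:\mathbb T^n\to[0,1]$ that equals $1$ on $\{w\ge\alpha^{i/2}\}$ and $0$ on $\{w\le\alpha^{(i+1)/2}\}$. For every certified $f$ and $x\in\Omega$, we have $\chi_0(f(x))=0$ and

$$\chi_i(f(x))\ne0\quad\Longrightarrow\quad\chi_{i-1}(x)=\chi_i(x)=1.\tag{2}$$

**Theorem 1.** (a) For each integer $s>n/2$, there is a universal kernel on whose RKHS $A_f$ is compact for every certified $f\in C^s$ with $\det\mathrm Df\ne0$ on $\Omega$.

(b) For each positive sequence $(B_l)$, there is a universal kernel on whose RKHS $\|A_f\|_{\rm tr}\le\alpha$ for every certified $f\in C^\infty$ with $\|f\|_{C^l(\Omega)}\le B_l$ for all $l$. Consequently $\|\hat A\|\le\|\hat A\|_{\rm tr}\le\alpha$ for every dataset, $\beta$, and $r$.

*Proof.* Let $k_i$ be the kernel of $\mathcal S_i=W^{s_i,2}(\Omega)$, with $s_i>n/2$, and set

$$\kappa(x,y)=\sum_{i\ge0}c_i^2\chi_i(x)\chi_i(y)k_i(x,y),\qquad0<c_i^2\sup_xk_i(x,x)\le2^{-i}.$$

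The RKHS contains every smooth function that vanishes near the origin, so $\kappa$ is universal. Put $L_iu=(\chi_iu)\circ f$. By (2), $A\Sigma=\Sigma L$, where $L$ is the block shift $(Lu)_{i-1}=(c_i/c_{i-1})L_iu_i$. Since $A=\Sigma L\Sigma^*$, it suffices to estimate $L$.

(a) Take $n/2<s_0<s_1<\dots<s$, and norm $\mathcal S_i$ by interpolation between $L^2$ and $W^{s,2}$. Composition with $f$ is bounded on both end spaces, by the chain rule and a change of variables on finitely many patches. By interpolation and Rellich's theorem, $L_i:\mathcal S_i\to\mathcal S_{i-1}$ is compact with norm at most $C_fM_i$, where $M_i$ does not depend on $f$. Choosing $c_i/c_{i-1}\le2^{-i}/M_i$ makes $L$ compact.

(b) Take $s_i=3n(i+1)$. Then $L_i$ factors as

$$\mathcal S_i\subset C^{s_i-n}\longrightarrow C^{s_i-n}\subset W^{s_{i-1}+2n,2}\subset\mathcal S_{i-1}.$$

The last embedding has singular values $O(l^{-2})$, and the arrow is bounded uniformly over the given class. So $\|L_i\|_{\rm tr}\le M_i$ on that class. Choose $c_i/c_{i-1}\le\alpha2^{-i}/M_i$ and apply (1). ∎

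Part (b) makes the contractivity assumed in [1] automatic. Its drawback is that $L$, and hence $A$, has spectrum $\{0\}$, so the decay rates of the system are invisible. The next construction retains them.

### B. A Kernel of Weighted Order

Let Assumption 2 hold. Given $\sigma\ge1$ and $0<\tau<1/\sigma$, fix

$$\tau<p_0<p_1<q<q'<1/\varsigma<1/\sigma .$$

Choose the $\chi_i$ in a Gevrey class of order strictly between $1$ and $\varsigma$, so that $\sup_{l,\mathbf e}\|\partial^l_{\mathbf e}\chi_i\|_\infty/l!^\varsigma<\infty$. Define an *order function* and a norm on frequencies by

$$p=p_1-\sum_{i\ge0}\epsilon_i\chi_i,\qquad|\xi|_w=\limsup_{x\to0}\frac{|\xi\cdot x|}{w(x)} .$$

Here the $\epsilon_i>0$ are so small that $p\in\mathcal G^\varsigma$ and $p\ge p_0$ on $\mathbb T^n$. Note that $p(0)=p_1$.

**Lemma 1.** For every certified $C^1$ map, $p(f(x))>p(x)$ on $\Omega\setminus\{0\}$, and $|\mathrm Df(0)^\top\xi|_w\le\alpha|\xi|_w$.

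*Proof.* By (2), $\chi_i\circ f\le\chi_i$. For $x\ne0$, let $i$ be the least index with $w(x)\ge\alpha^{i/2}$. Then $w(f(x))\le\alpha^{(i+1)/2}$, so $\chi_i(f(x))=0<\chi_i(x)$. For the second claim, as $x\to0$,

$$|\xi\cdot\mathrm Df(0)x|\le|\xi\cdot f(x)|+o(w(x))\le(\alpha|\xi|_w+o(1))\,w(x).\qquad∎$$

Put $R_j=\alpha^{-j/2}$ and $a_j(x)=\exp(-R_j^{p(x)})$ for $j\ge0$. Let $\mathcal T_j$ be the space of trigonometric polynomials with frequencies $|\xi|_w\le R_j$, under the normalized $L^2$ norm.

**Definition 4.** Let $\mathcal K$ be the RKHS on $\Omega$ of

$$k(x,y)=\sum_{j\ge0}\big[a_j(x)a_j(y)+a_j(0)^2\big]\sum_{\xi\in\mathbb Z^n,\ |\xi|_w\le R_j}\cos\big(\xi\cdot(x-y)\big).$$

The *kernel of weighted order* is $\kappa(x,y)=k(x,y)-k(x,0)k(0,y)/k(0,0)$. Its RKHS is $\mathcal H=\{g\in\mathcal K:g(0)=0\}$.

By Fact 2, every $g$ in the unit ball of $\mathcal K$ is the restriction of a sum of blocks

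$$g_j=a_ju_j+a_j(0)u_j',\qquad u_j,u_j'\in\mathcal T_j,\quad\|u_j\|,\|u'_j\|\le1.\tag{3}$$

Lemma 1 supplies two sources of smoothing. Away from the origin, composition moves a block to a place where less regularity is required. Near the origin, it lowers the frequency. The next lemma controls the leakage into higher frequencies.

**Lemma 2.** Let $U\subset\mathbb T^n$ be open. Let $\psi$, $F:U\to\mathbb R^n$, and $h:U\to[p_0,p_1]$ be of class $\mathcal G^\varsigma$, with $\psi$ compactly supported in $U$. Fix $\theta\in(0,1)$ and $M\ge1$. Then $\Psi=\psi\exp(\mathrm i\xi\cdot F-R^h+S^p)$ satisfies

$$|\mathcal F\Psi(\nu)|\le C\exp(-c|\nu|_w^{q'}),$$

uniformly over all parameters such that $1\le R,S\le M|\nu|_w$, $|\xi|_w\le M|\nu|_w$, and $|\mathrm DF^\top\xi|_w\le\theta|\nu|_w$ on $\operatorname{supp}\psi$.

*Proof.* It suffices to consider large $N=|\nu|_w$. By duality, choose $\mathbf e\in\mathbb R^n$ with $\nu\cdot\mathbf e=N$ and $|\zeta\cdot\mathbf e|\le|\zeta|_w$ for all $\zeta$. Then $|\mathbf e|\le C$. Set $d=\lceil N^{q'}\rceil$ and $\varrho=d/N$, so that $d^{\varsigma-1}\varrho\to0$.

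Fix $x\in\operatorname{supp}\psi$. For $G\in\{\psi,F,h,p\}$, let $G^\flat$ be the Taylor polynomial of degree $d$ of $z\mapsto G(x+z\mathbf e)$. For $2\le l\le d$, its $l$-th coefficient is bounded by $B^{l+1}l!^{\varsigma-1}\le B^2(Bd^{\varsigma-1})^{l-1}$. Hence, uniformly in $x$ and on the complex circle $|z|=\varrho$,

$$G^\flat(z)=G(x)+z\,\partial_{\mathbf e}G(x)+o(\varrho).$$

On this circle,

$$\operatorname{Re}(\mathrm i\xi\cdot F^\flat)\le(\theta+o(1))d,\qquad|R^{h^\flat}|+|S^{p^\flat}|\le2(MN)^{p_1+C\varrho}=o(d).$$

Replacing each $G$ by $G^\flat$ in $\Psi(x+z\mathbf e)$ gives an entire function with the same $d$-th derivative at $z=0$. By Cauchy's inequality, $|\partial_{\mathbf e}^d\Psi(x)|\le Cd!\varrho^{-d}e^{(\theta+o(1))d}$. Integrating by parts $d$ times and using Stirling's formula,

$$|\mathcal F\Psi(\nu)|\le Cd!\,d^{-d}e^{(\theta+o(1))d}=e^{-(1-\theta-o(1))d}.\qquad∎$$

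In particular, the choice $U=\mathbb T^n$, $\psi=1$, $F=0$, $h=p$, $S=1$ gives

$$|\mathcal Fa_j(\nu)|\le C\exp(-c|\nu|_w^{q'})\quad\text{for }|\nu|_w\ge R_j.\tag{4}$$

We also use the norm $\|u\|_{\mathcal W}=\sum_\nu|\mathcal Fu(\nu)|\exp(|\nu|_w^q)$, which is submultiplicative because $q<1$.

**Lemma 3.** (a) $\|u\|_{\mathcal K}\le C\|u\|_{\mathcal W}$. Thus $\mathcal K$ contains every function that is $\mathcal G^\varsigma$ near $\Omega$.

(b) Every $g\in\mathcal K$ satisfies $|\partial_{\mathbf e}^dg|\le C^{d+1}d^{d/p_0}\|g\|_{\mathcal K}$ on $\Omega$, for all $d\ge1$ and unit vectors $\mathbf e$.

*Proof.* (a) Let $j$ be least with $R_j\ge|\nu|_w$. The functions $\cos(\nu\cdot x)$ and $\sin(\nu\cdot x)$ have $\mathcal K$-norm at most $1/a_j(0)\le C\exp(|\nu|_w^q)$. Summing over $\nu$ gives the inequality. A cutoff and Fact 1 give the inclusion.

(b) A block (3) always satisfies $|\mathcal Fg_j(\nu)|\le2\exp(-R_j^{p_0})$. If $|\nu|_w\ge2R_j$, convolution and (4) give $|\mathcal Fg_j(\nu)|\le CR_j^n\exp(-c|\nu|_w^{q'})$. The Fourier coefficients of $\sum_jg_j$ are therefore at most $C\exp(-c|\nu|^{p_0})$. Differentiating the Fourier series proves the claim. ∎

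**Theorem 2.** Under Assumption 2, the kernel of weighted order is universal, and $\mathcal H$ contains all polynomials vanishing at the origin. For every certified $f\in\mathcal G^\sigma$, the space $\mathcal H$ is invariant and

$$\mathrm{sv}_l(A_f)\le C\exp(-c\,l^{p_0/n})=O\big(\exp(-l^{\tau/n})\big).\tag{5}$$

*Proof.* The first sentence follows from Lemma 3(a) and the Weierstrass theorem. For the rest, we claim that every block (3) satisfies

$$\|g_j\circ f\|_{\mathcal K}\le C\exp(-cR_j^{p_0}).\tag{6}$$

For each fixed $j$, these functions form a bounded subset of a finite-dimensional subspace of $\mathcal K$, by Lemma 3(a). We may therefore take $j$ large.

*Localization.* Choose $\mathcal G^\varsigma$ cutoffs with $\psi_1+\psi_2=1$ on $\Omega$ as follows. Let $\psi_1=1$ near the origin, with support in $\Omega$ so small that $|\mathrm Df^\top\xi|_w\le\alpha^{3/4}|\xi|_w$ there. Let the support of $\psi_2$ avoid the origin and lie so close to $\Omega$ that $p\circ f\ge p+\delta$ there, for some $\delta>0$. Both choices are possible by Lemma 1.

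Put $i_1=j-1$ and $i_2=j+j_0$, with $j_0$ fixed and large. Then for $b=1,2$,

$$|\mathrm Df^\top\xi|_w\le\alpha^{1/4}R_{i_b}\quad\text{on }\operatorname{supp}\psi_b,\text{ whenever }|\xi|_w\le R_j.\tag{7}$$

Set $\Psi_b=\psi_b\,(g_j\circ f)/a_{i_b}$, and let $\Psi_b^<$ be its orthogonal projection onto $\mathcal T_{i_b}$. On $\Omega$,

$$g_j\circ f=\sum_{b=1}^2a_{i_b}\Psi_b^<+\sum_{b=1}^2a_{i_b}(\Psi_b-\Psi_b^<).\tag{8}$$

*Main terms.* Since $a_j(0)\le a_j$, we have $|g_j|\le CR_j^{n/2}a_j$ on $\mathbb T^n$. Hence

$$|\Psi_b|\le CR_j^{n/2}\exp\big(R_{i_b}^{p}-R_j^{p\circ f}\big).$$

On $\operatorname{supp}\psi_1$, the exponent is at most $-(1-\alpha^{p_0/2})R_j^{p_0}$. On $\operatorname{supp}\psi_2$, it is at most $R_j^p(C-R_j^\delta)\le-R_j^{p_0}$. By Fact 2,

$$\|a_{i_b}\Psi_b^<\|_{\mathcal K}\le\|\Psi_b\|_{L^2}\le C\exp(-cR_j^{p_0}).$$

*Remainders.* Expanding $u_j$ and $u_j'$ writes $\Psi_b$ as a combination of $O(R_j^n)$ functions of the form in Lemma 2, with coefficients of modulus at most $1$. The parameters are $F=f$, $R=R_j$, $S=R_{i_b}$, and $h=p\circ f$ or $h=p_1$. By (7), the lemma applies to all $|\nu|_w>R_{i_b}$, with $\theta=\alpha^{1/4}$ and $M=\alpha^{-1/2}$. Thus

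$$\|\Psi_b-\Psi_b^<\|_{\mathcal W}\le C\exp(-cR_j^{q'}).$$

By (4) and $0<a_{i_b}\le1$, we also have $\|a_{i_b}\|_{\mathcal W}\le C\exp(CR_j^q)$. Since $q<q'$, Lemma 3(a) bounds the $\mathcal K$-norm of the second sum in (8) by $C\exp(-cR_j^{q'})$. This proves (6).

By (6), $A\Sigma$ is bounded. Keeping only the blocks $j\le J$ gives an operator of rank at most $CR_J^n$ within distance $C\exp(-cR_J^{p_0})$ of it. This yields (5) for $A=(A\Sigma)\Sigma^*$ on $\mathcal K$. Finally, $\mathcal H$ is an invariant subspace because $f(0)=0$. ∎

### C. Limits Valid for Every Kernel

Theorem 2 covers every $\tau<1/\sigma$. We now show that this range is sharp, apart from its endpoint, and that the bounds in Theorem 1(b) cannot be removed.

**Theorem 3.** Let Assumption 2 hold, and let $\mathcal H$ be the RKHS of any nondegenerate kernel.

(a) If $\mathcal H$ is invariant under all certified $\mathcal G^\sigma$ embeddings, then each of them satisfies $\mathrm{sv}_l(A_f)\ge c\exp(-Cl^{1/(n\sigma)})$.

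(b) If $\mathcal H$ is invariant under all certified $C^\infty$ embeddings, then each of them satisfies $\mathrm{sv}_l(A_f)\ge c_al^{-a}$ for every $a>0$. In particular, none of these operators is Hilbert–Schmidt.

(c) If in (b) the space also contains the coordinate functions, then some of these operators are not compact.

*Proof.* Let $\mathbb B$ be a closed ball containing $\Omega$ in its interior. Let $\mathcal E$ consist of the smooth $F:\mathbb B\to\mathbb R^n$ with $F(0)=0$. In case (a), restrict $\mathcal E$ to the Banach space on which $\sup_{l,\mathbf e}\|\partial_{\mathbf e}^lF\|_\infty/l!^\sigma$ is finite. Otherwise give it the $C^\infty$ topology. For small $\epsilon$, the open set

$$O=\{F\in\mathcal E:\ \sup\nolimits_{\mathbb B}\|\mathrm DF-\epsilon I\|<\epsilon/2\}$$

consists of certified embeddings.

*A uniform bound.* The inequality $\|A_F\|\le M$ means that $\|\sum_i c_i\kappa_{F(x_i)}\|\le M\|\sum_i c_i\kappa_{x_i}\|$ for all finite sums, so it defines a closed subset of $O$. By Baire's theorem, there are $F_0$, $M$, and $\delta_0>0$ such that

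$$F\in\mathcal E,\ \ \|F-F_0\|_*\le2\delta_0\quad\Longrightarrow\quad F\in O,\ \ \|A_F\|\le M.\tag{9}$$

Here $\|\cdot\|_*$ is the norm of $\mathcal E$ in (a), and a fixed $C^s$ norm in (b).

*Many independent observables.* Fix an embedding $f$ in the class and $t\ge1$. Choose $x_0\neq0$ in the interior of $f^t(\Omega)$. Let $z\in\mathbb R^n$ range over an open ball about $0$ so small that $x\mapsto|x|^2z$ has $*$-norm at most $\delta_0$.

By nondegeneracy, some $g\in\mathcal H$ makes $z\mapsto g(F_0(x_0)+|x_0|^2z)$ nonconstant on that ball. Its distributional gradient is then nonzero. So there are a test function $\phi$ supported in the ball and a unit vector $\mathbf e$ such that

$$G(x,u)=\int\phi(z)\,g\big(F_0(x)+|x|^2(z+u\mathbf e)\big)\,dz$$

has $\partial_uG(x_0,0)\ne0$. Moving the shift onto $\phi$ shows that $\partial_uG$ is continuous near $(x_0,0)$. Hence $|G(x,u)-G(x,0)|\ge c|u|$ for small $u$ and all $x$ in some cube $\Gamma\subset f^t(\Omega)$.

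For odd $N$, take the regular periodic grid $x_1,\dots,x_{N^n}$ in $\Gamma$ and its cardinal trigonometric polynomials $\varphi_i$. They satisfy $\varphi_i(x_j)=\delta_{ij}$, and their derivatives of order $l$ are bounded by $(CN)^l$. Therefore $x\mapsto\delta_N|x|^2\varphi_i(x)\mathbf e$ has $*$-norm at most $\delta_0$ if

$$\delta_N=c\exp(-CN^{1/\sigma})\ \text{ in (a)},\qquad\delta_N=cN^{-s}\ \text{ in (b)}.$$

Set $h_i(x)=G(x,\delta_N\varphi_i(x))-G(x,0)$. By (9), this is the integral of a uniformly bounded, weakly continuous family in $\mathcal H$. Thus $h_i\in\mathcal H$ and $\|h_i\|\le C$. Moreover, $h_i(x_j)=0$ for $j\ne i$, and $|h_i(x_i)|\ge c\delta_N$. Every $h$ in the $N^n$-dimensional span of the $h_i$ therefore satisfies

$$\|A_f^th\|\ge c\sup_\Gamma|h|\ge c\,\delta_NN^{-n}\|h\|.$$

It follows that $\mathrm{sv}_{N^n}(A_f^t)\ge c\,\delta_NN^{-n}$, with $c$ depending on $t$.

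*Conclusion.* Taking $t=1$ proves (a). In (b), we obtain

$$\mathrm{sv}_l(A_f)^t\ge\mathrm{sv}_{tl}(A_f^t)\ge c_t\,l^{-1-s/n}.$$

Since $s$ does not depend on $t$, letting $t$ be large proves (b).

For (c), composing a coordinate function with maps in $O$ shows that $\mathcal H$ contains every $u\in C^\infty(\mathbb B)$ with $u(0)=0$. The closed graph theorem gives $\|u\|_{\mathcal H}\le C\|u\|_{C^{s'}}$ for some $s'$. By approximation, $|x|^a\in\mathcal H$ for all $a>s'$. Thus $f(x)=\epsilon x$ has uncountably many Koopman eigenvalues $\epsilon^a$. ∎

### D. Zubov–Koopman Operators

For locally stable systems, [1] learns the Zubov–Koopman operator $Zg=e^{-\eta}\,(g\circ f)$ of [19]. An argument in the spirit of Kamowitz [20] shows that compactness does not extend to that setting.

**Proposition 3.** Let $f:\Omega\to\Omega$ and $\eta:\Omega\to\mathbb R$ be continuous, with $f(0)=0$. If $Z$ is compact on the RKHS of a nondegenerate kernel, then $f^t\to0$ uniformly on $\Omega$.

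*Proof.* Take $0<\epsilon<\min e^{-\eta}$. The Riesz decomposition gives a closed subspace $\mathcal H'$ of finite codimension on which $\|Z^t\|\le C\epsilon^t$. For $g\in\mathcal H'$,

$$\sup_{f^t(\Omega)}|g|\le(\min e^{-\eta})^{-t}\|Z^tg\|_\infty\to0 .$$

So $\kappa_x\perp\mathcal H'$ for all $x\in K=\bigcap_tf^t(\Omega)$, and $K$ is finite by nondegeneracy. As a nested intersection of compact connected sets, $K$ is connected. Hence $K=\{0\}$. ∎

## IV. Estimation of the Spectrum and Lyapunov Functions

In this section, Assumption 2 holds, $f\in\mathcal G^\sigma$ is certified, and $\kappa$ is the kernel of weighted order.

### A. Estimation of the Spectrum and Orbits

The spectrum is the one familiar from analytic spaces [21]. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $\mathrm Df(0)$.

**Proposition 4.** The nonzero eigenvalues of $A$, with algebraic multiplicity, are the nonzero products $\lambda^\gamma=\lambda_1^{\gamma_1}\cdots\lambda_n^{\gamma_n}$ over multi-indices $|\gamma|\ge1$.

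*Proof.* Let $J_Ng$ be the Taylor polynomial of $g$ of degree $N$ at the origin. By Lemma 3, $J_N$ is a bounded projection on $\mathcal H$. Its kernel is invariant, and $J_NA=A_NJ_N$, where $A_N=J_NA|_{\operatorname{ran}J_N}$. The matrix $A_N$ is block triangular by degree, with the symmetric powers of $\mathrm Df(0)^\top$ on the diagonal. Its eigenvalues are $\lambda^\gamma$, $1\le|\gamma|\le N$.

If $Ag=\mu g$ with $0\neq g\in\ker J_N$, then $|\mu|^t|g(x)|=|g(f^t(x))|\le C\alpha^{(N+1)t}$. By compactness, the spectral radius of $A$ on $\ker J_N$ is at most $\alpha^{N+1}$. Now let $N\to\infty$. ∎

Proposition 1 and Theorem 2 already give trace norm convergence whenever $\beta\to0$ and $r\to\infty$. For rates, we use the following assumption and two known results.

**Assumption 3.** The $x_i$ are independent, with a common density bounded away from zero on $\Omega$. For some $a>0$, $m^a\le r\le m$ and $0<\beta\le\exp(-r^{1/(n\sigma)})$.

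**Fact 3** (Remez inequality [22])**.** Let $V\subset\mathbb R^n$ be a convex body, and let $V'\subset V$ have positive volume. Every polynomial $\phi$ of degree at most $d$ satisfies $\sup_V|\phi|\le(4n|V|/|V'|)^d\sup_{V'}|\phi|$.

**Fact 4** ($\varepsilon$-net theorem [23])**.** For fixed $V$, the sets $\{x\in V:\phi(x)>0\}$ with $\deg\phi\le d$ have VC dimension at most $(d+1)^n$. If $\mu r\ge8$, the probability that $r$ independent samples miss some such set of mass greater than $\mu$ is at most $2(2r+1)^{(d+1)^n}2^{-\mu r/2}$.

**Lemma 4.** Fix $\tau'\in(\tau,p_0)$ and put $d=\lceil r^{\tau'/n}\rceil$. Under Assumption 3, almost surely for all large $m$,

$$\|Eg\|_{C^N(\Omega)}\le C_Ne^{-d/2}\|g\|\qquad(g\in\mathcal H,\ N\ge0).$$

*Proof.* Let $\ell=\ell_0d^{1-1/p_0}$. Cover $\Omega$ by $O(\ell^{-n})$ convex sets $V=\{x\in\Omega:|x-z|\le\ell\}$ with $z\in\Omega$. Each has volume at least $c\ell^n$. For small $\ell_0$, Lemma 3(b) shows that any $h\in\mathcal H$ differs on $V$ from its Taylor polynomial of degree $d-1$ at $z$ by at most $C(9ne)^{-d}\|h\|$.

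By Fact 3, a nonzero polynomial $\phi$ of degree at most $d$ satisfies $|\phi|>(9n)^{-d}\sup_V|\phi|$ on more than half of $V$. It does so with one sign on a set of mass greater than $\mu=c\ell^n$. Since $\mu r\ge c\,d^nr^{1-\tau'/p_0}$ and $r\ge m^a$, the probabilities in Fact 4 are summable over all $V$ and $m$. By the Borel–Cantelli lemma, the first $r$ samples eventually meet all these sets. Applying this to the Taylor polynomials gives

$$\|h\|_{\mathcal C(\Omega)}\le(9n)^d\max_i|h(x_i)|+Ce^{-d}\|h\|.$$

For $h=Eg$, (1) and (5) give $\max_i|h(x_i)|\le C\sqrt m\exp(-cr^{p_0/n})\|g\|$. Hence $\|Eg\|_{\mathcal C(\Omega)}\le Ce^{-d}\|g\|$. The interpolation inequality $\|h\|_{C^N}^2\le C_N\|h\|_{\mathcal C}\|h\|_{C^{2N}}$ and Lemma 3(b) finish the proof. ∎

**Theorem 4.** Let Assumption 3 hold and put $\varepsilon=\exp(-r^{\tau/n})$. Fix $\rho\in(\alpha,1)$, and fix $\delta>0$ different from every $|\lambda^\gamma|$. Almost surely, $\|\hat A-A\|_{\rm tr}\to0$, and the following hold for all large $m$.

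(i) $\|\hat A^t\|\le C\rho^t$ for all $t\ge0$.

(ii) $\|(\hat A^*)^t\kappa_x-\kappa_{f^t(x)}\|\le\varepsilon\rho^tw(x)$ for all $x\in\Omega$ and $t\ge0$.

(iii) The eigenvalues of $\hat A$ and $A$ of modulus greater than $\delta$ can be paired, with algebraic multiplicity, at distance at most $\varepsilon$.

*Proof.* The convergence follows from Proposition 1 and Theorem 2.

(i) By Lemma 1 and Proposition 4, the spectral radius of $A$ is at most $\alpha$. So $\|A^{t_0}\|<\rho^{t_0}$ for some $t_0$, and eventually the same holds for $\hat A$. Together with $\|\hat A\|\le\|A\|$, this gives the bound.

(ii) Since $Eh(0)=0$, Lemma 4 gives $|Eh(y)|\le Ce^{-d/2}w(y)\|h\|$. From $A^t-\hat A^t=\sum_{j<t}A^jE\hat A^{t-1-j}$, we obtain

$$|(A^t-\hat A^t)g(x)|\le Ce^{-d/2}w(x)\|g\|\sum_{j<t}\alpha^j\rho^{t-1-j}\le Ce^{-d/2}\rho^tw(x)\|g\|.$$

Take the supremum over $\|g\|\le1$, and note that $e^{-cd}=o(\varepsilon)$ for every $c>0$.

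(iii) Norm convergence implies convergence of the Riesz projections, which gives a pairing with distances tending to zero. For the rate, fix $N$ with $\alpha^N<\delta$. Let $\hat Ag=\mu g$ with $\|g\|=1$ and $|\mu|>\delta$, so that $(A-\mu)g=Eg$. On $\ker J_N$, the operator $A-\mu$ has a uniformly bounded inverse. Thus

$$\|g-J_Ng\|\le C(\|E\|+\|J_Ng\|),$$

and $\|J_Ng\|\ge c$ for large $m$. By Lemma 4, $(A_N-\mu)J_Ng=J_NEg=O(e^{-d/2})$. Therefore $|\det(A_N-\mu)|\le Ce^{-d/2}$, and $\mu$ is within $Ce^{-cd}\le\varepsilon$ of an eigenvalue of $A_N$. For large $m$, that eigenvalue is the paired one. ∎

With $r=m$, the exponent in (ii) is arbitrarily close to the best that $m$ snapshots can guarantee. Given any $m$ points, a dimension count yields a trigonometric polynomial $\varphi$ of degree $O(m^{1/n})$ that vanishes at all of them, has supremum $1$, and has a fixed period cell in $\Omega\setminus\{0\}$. By Bernstein's inequality, the certified maps

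$$x\mapsto\epsilon x\pm c\exp(-Cm^{1/(n\sigma)})|x|^2\varphi(x)\mathbf e$$

lie in a fixed ball of the Gevrey space $\mathcal E$. They produce identical data.

### B. Estimation of Lyapunov Function

Let $Q$ be a bounded positive operator such that $u(x)=\langle\kappa_x,Q\kappa_x\rangle\ge c|x|^2$. The choice $u(x)=|x|^2$ is available, since the coordinates belong to $\mathcal H$. Following [1], estimate $v=\sum_{t\ge0}u\circ f^t$ by

$$\hat v(x)=\langle\kappa_x,\hat P\kappa_x\rangle,\qquad\hat A\hat P\hat A^*-\hat P=-Q.\tag{10}$$

**Theorem 5.** Under Assumption 3, almost surely for all large $m$, equation (10) has a unique bounded solution, and on all of $\Omega$,

$$|\hat v-v|\le C\varepsilon v,\qquad\hat v\circ f-\hat v\le-(1-C\varepsilon)u .$$

In particular, $\hat v$ is a strict Lyapunov function of the true system.

*Proof.* By Theorem 4(i), the unique solution is $\hat P=\sum_t\hat A^tQ(\hat A^*)^t$. Lemma 3(b) gives $\|\kappa_y\|\le Cw(y)$. By Theorem 4(ii), the vectors $(\hat A^*)^t\kappa_x$ and $\kappa_{f^t(x)}$ have norms at most $C\rho^tw(x)$ and differ by at most $\varepsilon\rho^tw(x)$. Summing the differences of their quadratic forms gives

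$$|\hat v(x)-v(x)|\le C\varepsilon w(x)^2 .$$

Both claims follow from $cw^2\le u\le v$, $w\circ f\le w$, and $v\circ f-v=-u$. ∎

**Example 1.** Let $f$ be the time-$\Delta$ map of the first example in [1],

$$\dot x_1=-3x_1+x_2+\tfrac1{2\pi}\sin2\pi x_1,\qquad\dot x_2=x_1-x_2,$$

on the disk of radius $2$, with $w(x)=|x|/2$. The Jacobian of the vector field is symmetric. It is bounded above by its value at the origin, whose eigenvalues are $-\mu_\pm$ with $\mu_\pm=(3\pm\sqrt5)/2$. Hence $f$ is analytic and certified, with $\alpha=e^{-\Delta\mu_-}$.

The ratio $(w\circ f)/w$ has different limits at the origin along the two eigenvectors. So for a continuous $k$ with $k(0,0)>0$, the RKHS of $w(x)w(y)k(x,y)$ is not invariant. The same weight, used through Definition 4, makes $A$ trace class, and Theorems 4 and 5 apply with any $\tau<1$. The learned eigenvalues converge to $\exp[-\Delta(\gamma_1\mu_-+\gamma_2\mu_+)]$, $|\gamma|\ge1$.

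## V. Conclusions

A decay certificate can make Koopman learning a well-specified Hilbert–Schmidt problem when it controls the local smoothness of the kernel. For $\sigma$-Gevrey dynamics, the critical singular value exponent is $1/(n\sigma)$, and ordinary reduced rank regression recovers stability, the spectrum, and a valid Lyapunov function. For smooth nonsingular dynamics without derivative bounds, compactness remains attainable, but the Hilbert–Schmidt property does not.

The results concern noise-free snapshots. No rate is proved for the trace norm itself, so the sample size beyond which Theorems 4 and 5 hold is not explicit. The endpoint $\tau=1/\sigma$ and the numerical conditioning of the kernel are left open.
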